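\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{lemma}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\plugin}{\mathrm{plugin}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Monitoring risk prediction algorithms when medical interventions respond to past outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed risk prediction model is often monitored on untreated patients, and who is left untreated can depend on the outcomes seen so far.
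Feng et al.\ (2022) derived a Gaussian limit for a score-based cumulative sum (CUSUM) over a finite horizon.
They assumed a Gaussian approximation for the scores, a linear expansion of the maximum likelihood estimator, and deterministic limits for the information.
We show that feedback can push the false alarm probability of their chart arbitrarily close to one, and we reweight the scores so that the three assumptions become unnecessary.
In both of their binary outcome models, and for every bounded sequence of predictors however it is chosen, the reweighted process is within $O(u^{1/3}\log u)$ of a known Gaussian process under the null.
The bound is uniform over an infinite horizon, and $u$ is an observable information clock.
With a training period of $m$ clock units, the false alarm probability is at most $\alpha+O(m^{-1/6}\log m)$, and it equals $\alpha$ to this order if the clock reaches the horizon.
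The approximation extends to alternatives and gives the exact local power.
When the predictors follow the anticipated information profile, the new and original statistics are asymptotically equivalent.
\end{abstract}

\section{Introduction}

A risk prediction model in clinical use has to be checked for loss of calibration as new patients arrive.
The outcome it predicts is seen only for patients who remain on standard of care (SOC), and the model itself influences who these patients are.
\citet{Feng22} studied this problem of confounding medical interventions (CMI).
They gave conditions under which it suffices to monitor the conditional distribution of the outcome among SOC patients, and they proposed a score-based CUSUM for doing so.

Consider a unit that reviews its first months of data, finds more adverse events than expected in some risk groups, and starts to treat those groups more often.
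The conditional distribution of the outcome has not changed.
However, the predictors of later SOC patients now depend on the error in the baseline estimate.
The data model of \citet{Feng22} permits such feedback, but their main result, Theorem~4.1, assumes that the score process already has a Gaussian limit and that information accumulates deterministically.
Their theorem is also restricted to a finite horizon and gives no rate.

We first show that some restriction of this kind is unavoidable for their statistic.
In a version of the scenario above, its false alarm probability is as close to one as desired (Proposition~\ref{prop:fail}).
We then construct a \emph{stabilized} score-based CUSUM, for which we prove a stronger theorem.

\begin{enumerate}
\item In the two binary outcome models of \citet{Feng22}, the only condition on the predictors is boundedness. We need no stationarity, mixing, eigenvalue bound, or knowledge of the treatment propensities. Other models with bounded scores are covered up to an explicit second-order term (Theorem~\ref{thm:main}).
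\item Weak convergence is replaced by a finite-sample coupling with a polynomial rate. It holds over an infinite horizon and also describes the process after a change. This gives the level up to $O(m^{-1/6}\log m)$ and the limiting local power (Corollary~\ref{cor:level}).
\item If information accumulates as the analyst anticipated, the stabilized statistic has the same first-order expansion as the original one (Theorem~\ref{thm:equiv}). Protection against feedback then costs no local power.
\end{enumerate}

Existing corrections for adaptively collected data give a normal limit for an estimator at one time, whereas a control chart requires the law of a whole path (see Section~\ref{sec:related}).
Our main device is a matrix recursion that makes both the mean and the variance of the weighted scores follow one scalar clock, on every time interval and along every sample path.

\section{The monitoring problem}

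\subsection{The standard setting, with feedback}

We observe Euclidean predictors and outcomes $(Z_t,Y_t)$ for $t=1,2,\ldots$.
Let $\cF_t$ be the history after the $t$th outcome.
Let $\cG_t$, with $\cF_{t-1}\subseteq\cG_t\subseteq\cF_t$, be the history just before that outcome, which includes $Z_t$.
Write $\E_t=\E[\,\cdot\mid\cG_t]$.
We assume
\begin{equation}\label{eq:model}
Y_t\mid\cG_t\sim f(\,\cdot\mid Z_t;\gamma_t),\qquad
\gamma_t=D_\theta\theta_0+D_\delta\delta\,\one\{t\ge\kappa\}\in\mathbb{R}^q .
\end{equation}
The matrices $D_\theta$ and $D_\delta$ are known and have full column rank.
The pre-change parameter $\theta_0\in\mathbb{R}^p$, the shift $\delta$ and the changepoint $\kappa$ are unknown.
The changepoint may be random, provided $\{\kappa\le t\}\in\cG_t$.
Under the null hypothesis, $\delta=0$, $\kappa=\infty$ and $\gamma_t=\gamma_0:=D_\theta\theta_0$.
The law of $Z_t$ given the past is arbitrary, and may depend on $\theta_0$ and on the chart itself.

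Let $\dot\ell(y,z;\gamma)=\nabla_\gamma\log f(y\mid z;\gamma)$ be the score and $\cI(z;\gamma)$ the Fisher information.
With $\mu(x)=1/(1+e^{-x})$, the two models of \citet{Feng22} are
\begin{align}
\Pr(Y_t=1\mid\cG_t)&=\mu\big(Z_t^\top(\theta_0+D_\delta\delta\,\one\{t\ge\kappa\})\big),\label{eq:logit}\\
\Pr(Y_t=1\mid\cG_t)&=\big[\mu(Z_t^\top\theta_0)+Z_t^\top\delta\,\one\{t\ge\kappa\}\big]_{[0,1]},\label{eq:risk}
\end{align}
where $[\cdot]_{[0,1]}$ denotes clipping.
In the logit-shift model \eqref{eq:logit} we have $D_\theta=I$; they also take $D_\delta=I$.
In the risk-shift model \eqref{eq:risk} we have $\gamma=(\theta,\delta)$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{The CMI setting}

Under CMI, $t$ indexes the patients who receive SOC, and $Z_t$ contains the prediction and any covariates used for adjustment.
\citet[Section~3]{Feng22} show that these data have the form \eqref{eq:model} under conditional exchangeability or time-constant selection bias, together with conditional independence of the outcome from the past.
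We take this reduction as given.
Our concern is the effect of treatment decisions on the sequence $(Z_t)$.

\section{The plug-in CUSUM under feedback}

Let $\check\theta_t$ be the null maximum likelihood estimator from the first $t$ observations.
For a training size $m$ and a fixed $K<\infty$, \citet{Feng22} monitor $\max_{m<t'\le t}\|\psi^{(\plugin)}_m(t',t)\|$ for $m<t\le Km$, where
\[
\psi^{(\plugin)}_m(t',t)=D_\delta^\top\sum_{i=t'}^t\dot\ell(Y_i,Z_i;D_\theta\check\theta_{i-1}).
\]
Besides bounded derivatives, their Theorem~4.1 has three assumptions.
The normalized partial sums of the scores are approximated by a Gaussian process $(U_\theta,U_\delta)$.
The estimator $\check\theta_t$ is uniformly asymptotically linear.
The expected second derivatives are described by deterministic functions $\Lambda$ and $V$.
With $\dot\ell_i=\dot\ell(Y_i,Z_i;\gamma_0)$, the conclusion is that under the null $\psi_m^{(\plugin)}$ is uniformly within $o_p(\sqrt m)$ of
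\begin{equation}\label{eq:phi}
\phi_m(t',t)=\sum_{i=t'}^t\Big\{D_\delta^\top\dot\ell_i+\frac1m V\Big(\frac im\Big)\Lambda^{-1}\Big(\frac{i-1}m\Big)D_\theta^\top\sum_{j<i}\dot\ell_j\Big\},
\end{equation}
and that $m^{-1/2}\psi_m^{(\plugin)}(\lfloor m\nu'\rfloor,\lfloor m\nu\rfloor)$ converges weakly to
\begin{equation}\label{eq:Phi}
\Phi(\nu',\nu)=U_\delta(\nu)-U_\delta(\nu')+\int_{\nu'}^{\nu}V(v)\Lambda^{-1}(v)U_\theta(v)\,dv .
\end{equation}
Their dynamic control limits (DCLs) come from redrawing the outcomes with the predictors held fixed.
This calibration can fail even if the outcomes are redrawn from the true null distribution.

\begin{example}\label{ex:groups}
There are $p$ risk groups, arranged in pairs, and $Z_t$ is the indicator vector of the patient's group.
Model \eqref{eq:logit} holds with $\theta_0=0$ and $D_\delta=(1,\ldots,1)^\top$, and there is no change.
The training sample has $n$ patients from each group, so $m=pn$.
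In each pair, the group with more training events is subsequently treated more often, with ties broken by label.
Specifically, monitoring consists of $n$ rounds, and in each round this group supplies one SOC patient while its partner supplies three.
Thus $K=3$.
\end{example}

\begin{proposition}\label{prop:fail}
There is an absolute constant $C$ with the following property.
In Example~\ref{ex:groups}, let $\alpha_0\in(0,1)$ and let $n\ge p\ge C/\alpha_0$, with $n$ and $p$ even.
Let $h(t)$ be control limits that are functions of the predictors.
Suppose that, when the outcomes are redrawn under the null with the predictors fixed, the plug-in chart exceeds $h(t)$ for some $t\in(2m,3m]$ with probability at least $\alpha_0$.
Then its actual false alarm probability is at least $1-C/p$.
\end{proposition}

Lack of positivity is not the cause, since every group keeps at least half of its original share of the SOC patients.
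Moreover, only $2^{p/2}$ predictor sequences can occur.
On the event that a given one occurs, the data have the same law as if it had been fixed in advance.
So for fixed $p$, any procedure that agrees asymptotically with this chart on all of these deterministic sequences inherits the failure.
A valid procedure has to depart from it on some deterministic designs.

\section{The stabilized score-based CUSUM}

This section defines the procedure and states its guarantees.
Proofs are deferred to the Appendix.

\subsection{Weights and clock}

The procedure has two inputs.
The first is a \emph{reference profile} $J(\nu)$, $\nu\ge0$, which is the information per patient that the analyst anticipates at time $m\nu$.
A constant matrix is the simplest choice.
This choice affects power, but validity does not require it to be correct.
The second input is a $\cG_t$-measurable \emph{pilot estimate} $\tilde\gamma_t$ of $\gamma_t$, which serves as a point of linearization.

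\begin{assumption}\label{as:bound}
For some $\rho\ge1$, we have $\|\theta_0\|,\|\delta\|\le\rho$.
At every value $\gamma$ that the pilot can take, $f(\,\cdot\mid z;\gamma)$ is positive, and its score has mean zero and norm at most $\rho$ for all $y$ and $z$.
The function $J$ is right-continuous with total variation at most $\rho$, and its values are symmetric $q\times q$ matrices with eigenvalues in $[1/\rho,\rho]$.
\end{assumption}

Put $b=m^{1/3}$, $R_0=I$ and $u_0=0$.
When $Z_t$ arrives, standardize the score and the information:
\begin{equation}\label{eq:std}
J_t=J(u_{t-1}/m),\qquad
s_t(y)=J_t^{-1/2}\dot\ell(y,Z_t;\tilde\gamma_t),\qquad
H_t=J_t^{-1/2}\cI(Z_t;\tilde\gamma_t)J_t^{-1/2}.
\end{equation}
The observation is \emph{retained}, written $\iota_t=1$, unless $t>m^2$ and $\tr(R_{t-1}H_tR_{t-1}^\top)<b^{-2}$, in which case $\iota_t=0$.
This rule prevents linearization errors from accumulating over very long uninformative stretches.
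Next compute
\begin{equation}\label{eq:rec}
\begin{aligned}
W_t&=\iota_tR_{t-1}\{I+H_t/(2b)\}^{-1}, &\qquad Q_t&=R_{t-1}-W_tH_t/b,\\
c_t&=b(1-\|Q_t\|), & R_t&=Q_t+(c_t/b)I,\\
u_t&=u_{t-1}+c_t, & N_t&=c_t\{I-(Q_t+Q_t^\top+R_t+R_t^\top)/4\}.
\end{aligned}
\end{equation}
We call $W_t$ the weight and $u_t$ the clock.
Each observation shrinks $R$ in the direction about which it is informative, so over-represented directions receive less weight.
The clock advances when every direction has been shrunk.

\begin{proposition}\label{prop:balance}
For every sequence of positive semidefinite matrices $H_t$, we have $\|R_t\|\le1$, $\|W_t\|\le1$, $0\le c_t\le b$ and $N_t\succeq0$, and
\begin{align}
W_tH_t&=c_tI+b(R_{t-1}-R_t),\label{eq:mean}\\
W_tH_tW_t^\top+N_t&=c_tI+\tfrac b2(R_{t-1}R_{t-1}^\top-R_tR_t^\top).\label{eq:var}
\end{align}
\end{proposition}

Both identities telescope.
Summed over any interval $(t',t]$, each left side is within $2b$ of $(u_t-u_{t'})I$.

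After observing $Y_t$, draw $\zeta_t\sim N(0,I_q)$ independently of $\cG_t$ and $Y_t$, include it in $\cF_t$, and form
\begin{equation}\label{eq:xi}
\xi_t=J_t^{1/2}\Big[W_t\big\{s_t(Y_t)+H_tJ_t^{1/2}\tilde\gamma_t\big\}+N_t^{1/2}\zeta_t\Big].
\end{equation}
Training ends at $t_0=\inf\{t:u_t\ge m\}$.
For $t\ge t_0$ and $t_0<t'\le t$, define the estimator and the stabilized cumulative score by
\begin{equation}\label{eq:psi}
\hat\theta_t=\Big(\sum_{i\le t}c_iD_\theta^\top J_iD_\theta\Big)^{-1}D_\theta^\top\sum_{i\le t}\xi_i,
\qquad
\psi_m(t',t)=D_\delta^\top\sum_{i=t'}^t\big(\xi_i-c_iJ_iD_\theta\hat\theta_{i-1}\big).
\end{equation}
As in the plug-in statistic, each observation is compared with an estimate based on earlier data.

\subsection{Gaussian approximation}

Since \eqref{eq:xi} corrects for the pilot to first order, only its second-order error matters.
Define
\begin{gather*}
r_t=\E_ts_t(Y_t)-H_tJ_t^{1/2}(\gamma_t-\tilde\gamma_t),\qquad
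\eta_t^2=\int\big\{f(y\mid Z_t;\gamma_t)^{1/2}-f(y\mid Z_t;\tilde\gamma_t)^{1/2}\big\}^2dy,\\
\cE_t=\sum_{i\le t}\iota_i\big(\|r_i\|+\eta_i^2\big),
\end{gather*}
where $dy$ denotes the dominating measure.
Call the model \emph{smooth} if the first two derivatives of $\log f$ are bounded on a convex set containing the true and pilot values.
In a smooth model, Taylor's theorem bounds $\cE_t$ by a multiple of $\sum_{i\le t}\|\tilde\gamma_i-\gamma_i\|^2$.
A pilot error of order $o(t^{-1/4})$ is then enough to make $\cE_t=o(\sqrt t)$.

In the binary models we can control $\cE_t$ whatever the predictors are, even if the parameter cannot be estimated consistently.
Let $\Theta\subset\mathbb{R}^p$ be the ball of radius $\rho$ about zero.
Take as a working model for the retained observations a logistic regression whose coefficient changes at the $k$th of them.
Give $k\ge1$ prior mass $1/\{k(k+1)\}$, and give the two coefficients independent uniform priors on $\Theta$.
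Let $\tilde\mu_t$ be the posterior predictive probability of an event at $Z_t$, given the earlier retained observations.
Set $\tilde\theta_t=Z_t\,\mu^{-1}(\tilde\mu_t)/\|Z_t\|^2\in\Theta$, or $\tilde\theta_t=0$ if $Z_t=0$.
The \emph{mixture pilot} is $\tilde\gamma_t=\tilde\theta_t$ in model \eqref{eq:logit} and $\tilde\gamma_t=(\tilde\theta_t,0)$ in model \eqref{eq:risk}.

\begin{assumption}\label{as:binary}
The model is \eqref{eq:logit} or \eqref{eq:risk}, with $\|Z_t\|\le\rho$ and $\|\delta\|\le\rho$.
The coefficient inside $\mu$ always lies in $\Theta$, the mixture pilot is used, and $J$ is as in Assumption~\ref{as:bound}.
\end{assumption}

This implies Assumption~\ref{as:bound} with a larger $\rho$.
The approximating process is \eqref{eq:Phi}, built from the reference profile and a standard $q$-dimensional Brownian motion $B$.
With $\nu_*=u_{\kappa-1}/m$ (and $\nu_*=\infty$ if $\kappa=\infty$), its components are
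\begin{equation}\label{eq:U}
\begin{gathered}
U(\nu)=\int_0^\nu J(v)^{1/2}\,dB(v)+\sqrt m\int_0^\nu J(v)D_\delta\delta\,\one\{v>\nu_*\}\,dv,\\
U_\theta=D_\theta^\top U,\quad U_\delta=D_\delta^\top U,\quad
\Lambda(\nu)=\int_0^\nu D_\theta^\top J(v)D_\theta\,dv,\quad V(\nu)=-D_\delta^\top J(\nu)D_\theta .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:bound} holds.
There are constants $C$ and $m_0$, depending only on $\rho$, $q$, $D_\theta$ and $D_\delta$, such that the following hold for all $m\ge m_0$ and every mechanism generating the predictors.
\begin{enumerate}
\item[(a)] An extension of the probability space carries a standard Brownian motion $B$ such that, with probability at least $1-C/m$, simultaneously for all $t_0<t'\le t<\infty$,
\begin{equation}\label{eq:main}
\Big\|\psi_m(t',t)-\sqrt m\,\Phi\Big(\frac{u_{t'-1}}m,\frac{u_t}m\Big)\Big\|
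\le C\Big\{u_t^{1/3}\log u_t+\cE_t\log\frac{eu_t}{m}\Big\}.
\end{equation}
\item[(b)] Under Assumption~\ref{as:binary}, $\cE_t$ in \eqref{eq:main} may be replaced by $0$ in model \eqref{eq:logit} and by $(t-\kappa+1)_+\|\delta\|^2$ in model \eqref{eq:risk}. In particular, the bound under the null is $Cu_t^{1/3}\log u_t$ in both models.
\item[(c)] Under the null, $\nu\mapsto\Phi(1,\nu)$ is a centered Gaussian process with independent increments and covariance $\int_1^\nu D_\delta^\top J(v)D_\delta\,dv$.
\end{enumerate}
\end{theorem}

By part (c), the null law of $\Phi$ is determined by the analyst's choice of $J$.
For constant $J$ it is that of the increments of a Brownian motion.
The constants involve $J$ only through $\rho$, so by conditioning, $J$ may be estimated from a preliminary batch of patients.
Under the null, part (b) uses only that the pilot has logarithmic regret against fixed coefficients.
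The cheaper online Newton step \citep{Hazan07} can therefore replace the mixture without affecting the level.

\subsection{False alarm probability and power}

Fix $\alpha\in(0,1)$ and a horizon $K\in(1,\infty]$.
Let $w$ be a positive, continuous, nondecreasing function on $[1,\infty)$.
If $K=\infty$, we require $w(\nu)/\sqrt{\nu\log\log\nu}\to\infty$.
Let $h_\alpha$ be the $(1-\alpha)$-quantile under the null of
\begin{equation}\label{eq:S}
S=\sup_{1\le\nu'\le\nu<K}\|\Phi(\nu',\nu)\|/w(\nu).
\end{equation}
This quantile can be computed before monitoring starts.
The DCL is $h_\alpha\sqrt m\,w(u_t/m)$, and the alarm time is
\begin{equation}\label{eq:alarm}
\hat T_m=\inf\Big\{t>t_0:\ u_t<Km,\ \max_{t_0<t'\le t}\|\psi_m(t',t)\|>h_\alpha\sqrt m\,w(u_t/m)\Big\}.
\end{equation}
Algorithm~\ref{alg} collects the steps.
Write $u_\infty=\lim_tu_t$.

\begin{corollary}\label{cor:level}
Suppose Assumption~\ref{as:binary} holds, and let $C$ depend also on $\alpha$, $w$ and $K$.
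\begin{enumerate}
\item[(a)] For every mechanism generating the predictors, $\Pr(\hat T_m<\kappa)\le\alpha+Cm^{-1/6}\log m$. Under the null, also
\[
\Pr(\hat T_m<\infty)\ge\alpha-Cm^{-1/6}\log m-\Pr(u_\infty<Km).
\]
\item[(b)] Let $K<\infty$. Suppose the clock reaches $Km$ within $O_p(m)$ observations, and $\nu_*$ converges in probability to a constant $\nu_0\in(1,K)$.
If $\sqrt m\,\delta\to\delta_1$, then $\Pr(\hat T_m<\infty)\to\Pr(S>h_\alpha)$, where $S$ is computed with $(\delta_1,\nu_0)$ in place of $(\sqrt m\,\delta,\nu_*)$.
If $\sqrt m\,\|\delta\|\to\infty$, and in model \eqref{eq:risk} also $\delta\to0$, then $\Pr(\hat T_m<\infty)\to1$.
\end{enumerate}
\end{corollary}

\begin{algorithm}
\caption{The stabilized score-based CUSUM}\label{alg}
\begin{algorithmic}
\State Choose $m$, $J$, $w$, $K$ and $\alpha$. Compute $h_\alpha$. Set $R_0=I$ and $u_0=0$.
\For{$t=1,2,\ldots$}
\State Observe $Z_t$ and compute the pilot $\tilde\gamma_t$.
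\State Update the weight and the clock by \eqref{eq:std} and \eqref{eq:rec}. Stop without an alarm if $u_t\ge Km$.
\State Observe $Y_t$, draw $\zeta_t$, and compute $\xi_t$ by \eqref{eq:xi}.
\State If $u_{t-1}\ge m$, compute \eqref{eq:psi}, and stop with an alarm if the limit in \eqref{eq:alarm} is exceeded.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The cost of stabilization}

The predictors affect the approximating process only through the clock, so it remains to find out how fast the clock runs.

\begin{proposition}\label{prop:clock}
Suppose Assumption~\ref{as:bound} holds and $m\ge m_0$.
Along every sample path and for all $t'<t$,
\begin{equation}\label{eq:clock}
-\frac{C(t-t')^2}{b}\le u_t-u_{t'}-\lambda_{\min}\Big(\sum_{t'<i\le t}H_i\Big)\le5b .
\end{equation}
Moreover, with probability at least $1-1/m$, for all $t$,
\begin{equation}\label{eq:speed}
u_t\ge\sum_{i\le t}\lambda_{\min}\big(\E[H_i\mid\cF_{i-1}]\big)-Cm^{-1/9}\max(t,m).
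\end{equation}
\end{proposition}

Thus the speed of the clock is the smallest eigenvalue of the current information relative to the reference.
The upper bound in \eqref{eq:clock} uses only the summed forms of \eqref{eq:mean} and \eqref{eq:var}, so it applies to any other weights with these two properties.

In model \eqref{eq:logit}, $\cI(z;\gamma)\succeq czz^\top$ for some $c>0$.
Suppose $\E[Z_tZ_t^\top\mid\cF_{t-1}]\succeq\lambda I$ for a fixed $\lambda>0$, which is a weak form of positivity that permits any other feedback.
Then the clock grows linearly, and the level is $\alpha+O(m^{-1/6}\log m)$ even for $K=\infty$.

Our last result compares the two statistics in the regime for which the plug-in chart was designed.

\begin{assumption}\label{as:profile}
The horizon $K$ is finite, and $J$ is piecewise Lipschitz with finitely many pieces.
For some integers $n=o(m^{1/3})$, the division of $\{1,\ldots,\lfloor Km\rfloor\}$ into consecutive windows $A$ of length $n$ (the last possibly shorter) satisfies
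\[
\sum_A\Big\|\sum_{i\in A}\{\cI(Z_i;\gamma_0)-J(i/m)\}\Big\|=o_p(m).
\]
\end{assumption}

This local law of large numbers holds for stationary ergodic predictors when $J\equiv\E\cI(Z_1;\gamma_0)$.
It also holds if $\E\cI(Z_i;\gamma_0)=J(i/m)$ and the covariances of these bounded matrices tend to zero uniformly with the lag.

\begin{theorem}\label{thm:equiv}
Suppose the null hypothesis and Assumptions~\ref{as:bound} and \ref{as:profile} hold.
Suppose also that either Assumption~\ref{as:binary} holds, or the model is smooth and $\sum_{i\le Km}\|\tilde\gamma_i-\gamma_0\|^2=o_p(\sqrt m)$.
Then, with $\Lambda$ and $V$ as in \eqref{eq:U},
\[
\max_{t\le Km}|u_t-t|=o_p(m),\qquad
\max_{\max(m,t_0)<t'\le t\le Km}\|\psi_m(t',t)-\phi_m(t',t)\|=o_p(\sqrt m).
\]
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:equiv} give both conclusions of Theorem~4.1 of \citet{Feng22} for the stabilized statistic, on the original time scale.
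If the assumptions of their theorem hold as well, then $\psi_m-\psi_m^{(\plugin)}=o_p(\sqrt m)$ uniformly, under the null and hence under contiguous alternatives.

\section{Related work}\label{sec:related}

Monitoring after a training period goes back to \citet{Chu96}.
Open-ended procedures for general parameters \citep{Gosmann21} and procedures with short delays \citep{Bastian25} rely on an invariance principle for the unweighted data, which feedback can destroy.
\citet{LeeXie26} study generalized linear models with independent, identically distributed predictors and a known baseline.
\citet{Feng23} compare monitoring criteria and data sources under performativity.
The independent increments in Theorem~\ref{thm:main}(c) are an instance of the classical property of recursive residuals \citep{Brown75,Khmaladze81}.

Nonnegative martingales give finite-sample guarantees by a different route \citep{Shekhar24,Lee24,Farran26,Xu26}, and several of these methods allow adaptive predictors.
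They bound an error probability or an average run length.
They do not provide the distribution of the chart, on which exact calibration and the local power calculation depend.

The closest techniques come from inference with adaptively collected data, where \citet{LaiWei82} identified the role of a stable design matrix.
Measuring time by observed information is due to \citet{LaiSiegmund83} for a scalar autoregression, and \citet{Galtchouk01} obtain prescribed mean-square precision for vector parameters.
The step from $R_{t-1}$ to $Q_t$ in \eqref{eq:rec} is a midpoint version of the decorrelation recursion of \citet{Deshpande18}; see also \citet{Khamaru21}.
A telescoping variance identity underlies the weights of \citet{Ying23}.
These last three papers treat estimators in linear models at a single time.
\citet{Hadad21} and \citet{Leiner26} stabilize variances using known propensities.
What we add is the step from $Q_t$ to $R_t$, which replenishes the weights and defines the clock.
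It makes \eqref{eq:mean} and \eqref{eq:var} hold together at all times, and this permits a path approximation in nonlinear models with a changing parameter.

Our proofs also use standard devices: completing a conditional variance with independent noise, blocking for strong approximation of vector martingales \citep{Monrad91}, and bounding Hellinger distances by the redundancy of a mixture \citep{Barron98}.

\section{Discussion}

Feedback from outcomes to treatment decisions can invalidate a score-based CUSUM even when the conditional model is correct and positivity holds.
After stabilization, the Gaussian approximation holds for all bounded predictor sequences, with a rate and without a time limit.
An unfavorable treatment policy slows the clock but does not inflate the asymptotic level.

Several limitations remain.
We assume a correctly specified model of fixed dimension with bounded scores.
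The statistic is randomized, although Theorem~\ref{thm:equiv} shows that the added noise is negligible when the reference profile is correct.
In the risk-shift model, our power result covers shifts that tend to zero.
We do not claim that the exponent $1/3$ or the detection delay is optimal, and we have not evaluated the procedure numerically.
Finally, the clock follows the least informative direction of the whole parameter, and a faster clock may exist when only a few contrasts can change.

\appendix

\section{Proof for the feedback example}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Constants in this proof are absolute.
Let $y_{kj}$ be the $j$th outcome in group $k$ minus $1/2$, and let $\Sigma_k=\sum_{j\le n}y_{kj}$.
The fitted probability in a group is its running mean.
So for $j>n$, the $j$th patient in group $k$ contributes
\[
y_{kj}-\frac1{j-1}\sum_{n<l<j}y_{kl}-\frac{\Sigma_k}{j-1}
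\]
to the plug-in score.
Summing the three terms separately gives $\psi_m^{(\plugin)}(m+1,t)=T_1(t)-T_2(t)-T_3(t)$.

Condition on the training data, which determine the predictors.
Doob's inequality gives $\E\max_tT_1(t)^2\le Cm$.
The contribution of one round to $T_2$ is a sum of $p$ independent centered variables, each with variance at most $C/n$.
An incomplete round contributes at most $p\le\sqrt m$ to $|T_2|$ or to $|T_3|$.
Minkowski's inequality over the $n$ rounds gives $\E\max_tT_2(t)^2\le Cm$.

If all outcomes are redrawn with the predictors fixed, the same argument applies to $T_3$.
The maximum of the redrawn chart then has second moment at most $Cm$, so Markov's inequality forces
\begin{equation}\label{eq:hmin}
\min_{2m<t\le3m}h(t)\le C\sqrt{m/\alpha_0}.
\end{equation}

Now consider the actual data after $r\in[n/2,n]$ complete rounds.
Put $l_a=\sum_{j=n}^{n+ar-1}1/j$, so that $l_3\le3$ and $l_3-l_1\ge1/4$.
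A pair with training sums $\Sigma$ and $\Sigma'$ contributes
\[
l_3\min(\Sigma,\Sigma')+l_1\max(\Sigma,\Sigma')=\frac{l_3+l_1}2(\Sigma+\Sigma')-\frac{l_3-l_1}2|\Sigma-\Sigma'|
\]
to $T_3$.
The $p/2$ variables $|\Sigma-\Sigma'|$ are independent, with variance at most $n/2$ and, by Khintchine's inequality, mean at least $c\sqrt n$.
Also $\E(\sum_k\Sigma_k)^2=m/4$.
Therefore
\[
\min_{2m<t\le3m}\psi_m^{(\plugin)}(m+1,t)\ge c\sqrt{pm}-\Upsilon,\qquad\text{where }\E\Upsilon^2\le Cm .
\]
If $p\alpha_0$ is large enough, the right side of \eqref{eq:hmin} is less than $c\sqrt{pm}/2$.
An alarm then occurs unless $\Upsilon>c\sqrt{pm}/2$, which has probability at most $C/p$.
\end{proof}

\section{Proofs for the stabilized CUSUM}

Enlarging $\rho$ if necessary, we assume $\|s_t(y)\|\le\rho$, so that $\|H_t\|\le\rho^2$.
We take $m_0$ large enough that $b\ge4\rho^2$.
The constants $c$ and $C$ may change from line to line.
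Write $\bar v=\max(v,m)$ and $g(v)=\bar v^{1/3}\log\bar v$.

We repeatedly use the following form of Ville's inequality.
If $d_i$ is adapted, $\tau_i$ is predictable, $\lambda>0$, and the conditional expectation of $e^{\lambda d_i}$ given the past is at most $e^{\lambda^2\tau_i}$, then
\begin{equation}\label{eq:ville}
\Pr\Big(\exists t:\ \sum_{i\le t}d_i\ge\lambda\sum_{i\le t}\tau_i+\frac x\lambda\Big)\le e^{-x}.
\end{equation}

\subsection{The weights and the clock}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Suppose $\|R_{t-1}\|\le1$.
If $\iota_t=1$, then $R_{t-1}=W_t\{I+H_t/(2b)\}$ and $Q_t=W_t\{I-H_t/(2b)\}$.
Since $|1-x|\le1+x$ for $x\ge0$, it follows that $\|W_t\|\le1$ and $\|Q_t\|\le1$.
Also
\[
R_{t-1}R_{t-1}^\top-Q_tQ_t^\top=(2/b)\,W_tH_tW_t^\top .
\]
These three facts are trivial if $\iota_t=0$.
Hence $0\le c_t\le b$ and $\|R_t\|\le\|Q_t\|+c_t/b=1$, which gives $N_t\succeq0$.
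Expanding $R_t=Q_t+(c_t/b)I$ shows that
\[
N_t=c_tI-(b/2)(R_tR_t^\top-Q_tQ_t^\top).
\]
The two displays give \eqref{eq:var}.
Identity \eqref{eq:mean} follows from the definitions of $Q_t$ and $R_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Let $n=t-t'$ and $G=\sum_{t'<i\le t}H_i$.
Expanding the product below and summing \eqref{eq:mean} and \eqref{eq:var} gives
\begin{equation}\label{eq:waste}
\Big\|\sum_{t'<i\le t}\big\{(W_i-I)H_i(W_i-I)^\top+N_i\big\}-\big\{G-(u_t-u_{t'})I\big\}\Big\|\le5b .
\end{equation}
The sum is positive semidefinite, which proves the upper bound in \eqref{eq:clock}.

For the lower bound we may assume $x:=n\rho^2/b\le1$, since otherwise $\lambda_{\min}(G)\le\rho^4n^2/b$.
The difference $Q_i-R_{i-1}(I-H_i/b)$ equals $W_iH_i^2/(2b^2)$ if $\iota_i=1$.
If $\iota_i=0$, it equals $R_{i-1}H_i/b$, and $\|R_{i-1}H_i^{1/2}\|<1/b$.
In both cases its norm is at most $\rho^4/b^2$.
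Each factor $I-H_i/b$ is a contraction, and the product of these factors over $(t',t]$ is within $e^x-1-x\le x^2$ of $I-G/b$.
Unrolling the recursion therefore gives
\[
1-\frac{c_t}b=\|Q_t\|\le1-\frac{\lambda_{\min}(G)}b+x^2+\sum_{t'<i<t}\frac{c_i}b+\frac{n\rho^4}{b^2}.
\]
Thus $u_t-u_{t'}\ge\lambda_{\min}(G)-2\rho^4n^2/b$.

For \eqref{eq:speed}, divide time into windows of length $n=\lceil m^{2/9}\rceil$.
Let $d_j$ be $n^{-1/2}$ times the norm of the sum of $H_i-\E[H_i\mid\cF_{i-1}]$ over the $j$th window.
By the Azuma--Hoeffding inequality applied to each entry, $e^{d_j}$ has conditional expectation at most $C$ given the earlier windows.
By \eqref{eq:ville}, with probability at least $1-1/m$ we have $\sum_{j\le k}d_j\le Ck+\log m$ for all $k$.
Now apply \eqref{eq:clock} to each complete window, and use that $\lambda_{\min}$ is superadditive and $1$-Lipschitz.
The total loss up to time $t$ is at most
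\[
C\big(t/\sqrt n+\sqrt n\log m+tn/b+n\big)\le Cm^{-1/9}\max(t,m).\qedhere
\]
\end{proof}

\subsection{Coupling with a Brownian motion}

We first represent the data on a Brownian space.
Let $O_t=(Z_t,\tilde\gamma_t,\one\{\kappa\le t\})$.
All quantities in \eqref{eq:std} and \eqref{eq:rec} are functions of $O_1,\ldots,O_t$.
Take independent standard Brownian motions $\omega$ in $\mathbb{R}$ and $\omega'$ in $\mathbb{R}^q$, and an independent sequence of uniform variables.
Let $\cH_s$ be the completed $\sigma$-field generated by all the uniforms and by $(\omega,\omega')$ up to time $s$.

At step $t$, use the $t$th uniform to draw $O_t$ from its conditional law given $(O_i,Y_i,\zeta_i)_{i<t}$.
Set $\zeta_t=\omega'(t)-\omega'(t-1)$.
Use $\omega(t)-\omega(t-1)$ to draw a maximal coupling $(Y_t,Y_t^*)$ of $f_t=f(\,\cdot\mid Z_t;\gamma_t)$ and $\tilde f_t=f(\,\cdot\mid Z_t;\tilde\gamma_t)$.
The sequence $(O_t,Y_t,\zeta_t)$ has its original law.
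Any variable constructed here can therefore be transferred to an extension of the original space, by drawing it from its conditional law given this sequence.

In this subsection, $\E_t$ is conditional expectation given $\cH_{t-1}$, with respect to which $O_t$ is measurable.
Define
\[
M_t=\sum_{i\le t}\big\{W_is_i(Y_i^*)+N_i^{1/2}\zeta_i\big\},\qquad
\Delta_i=W_i\big\{s_i(Y_i)-\E_is_i(Y_i)-s_i(Y_i^*)\big\}.
\]
The conditional covariance of $M_i-M_{i-1}$ is exactly the left side of \eqref{eq:var}.

\begin{lemma}\label{lem:swap}
With probability at least $1-C/m$, $\|\sum_{i\le t}\Delta_i\|\le C\{g(u_t)+\cE_t\}$ for all $t$.
\end{lemma}

\begin{proof}
The $\Delta_i$ are martingale differences bounded by $4\rho$, and they vanish when $\iota_i=0$.
We have
$|f_i-\tilde f_i|\le(f_i^{1/2}-\tilde f_i^{1/2})^2+2\tilde f_i^{1/2}|f_i^{1/2}-\tilde f_i^{1/2}|$.
Since the coupling is maximal, the Cauchy--Schwarz inequality gives
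\[
\E_i\|\Delta_i\|^2\le2\int\|W_is_i\|^2|f_i-\tilde f_i|\,dy
\le\iota_i\big\{2\rho^2\eta_i^2+4\rho\,\eta_i\tr(W_iH_iW_i^\top)^{1/2}\big\}.
\]
By \eqref{eq:var} and Cauchy--Schwarz again, $\sum_{i\le t}\E_i\|\Delta_i\|^2\le C\{\cE_t+(\cE_t\bar u_t)^{1/2}\}$.

For each $v=2^jm$, $j\ge0$, apply \eqref{eq:ville} to each coordinate of $\pm\Delta_i$, with $\tau_i=\E_i\|\Delta_i\|^2$, $\lambda=v^{-1/3}\le1/(4\rho)$ and $x=\log v$.
The failure probabilities sum to at most $4q/m$.
Otherwise, choosing $j$ with $v/2<\bar u_t\le v$, we obtain
\[
\Big\|\sum_{i\le t}\Delta_i\Big\|\le C\big\{\cE_t+(\cE_tv^{1/3})^{1/2}+v^{1/3}\log v\big\}\le C\{g(u_t)+\cE_t\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:couple}
On a further extension there is a standard Brownian motion $B_m$ such that, with probability at least $1-C/m$, for all $t$, all $v\ge0$ and all $v'\in[v,v+b]$,
\[
\|M_t-B_m(u_t)\|\le Cg(u_t),\qquad\|B_m(v')-B_m(v)\|\le Cg(v),\qquad\|B_m(v)\|\le\bar v .
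\]
\end{lemma}

\begin{proof}
\emph{Interpolation.}
For $s\in[i-1,i]$, let $M(s)=\E[M_i\mid\cH_s]$.
By the martingale representation theorem, $M$ has a continuous version.
The two terms of each increment are stochastic integrals against $\omega$ and $\omega'$ respectively.
Hence the quadratic variation matrix satisfies
\[
\langle M\rangle_i-\langle M\rangle_{i-1}=\Gamma_i+N_i,\qquad\Gamma_i\succeq0,\qquad\E_i\Gamma_i=W_iH_iW_i^\top .
\]
Let $T(s)$ be the part of $T=\tr\Gamma_i$ accumulated by time $s$.
Since $\|W_is_i\|\le\rho$, we have $\E[T-T(s)\mid\cH_s]\le\rho^2$.
Induction using the identity $\{T-T(s)\}^j=j\int_s^i\{T-T(r)\}^{j-1}dT(r)$ gives
\[
\E[\{T-T(s)\}^j\mid\cH_s]\le j!\,\rho^{2j-2}\,\E[T-T(s)\mid\cH_s].
\]
The entries of $\Gamma_i$ are bounded in absolute value by $T$.
Expanding the exponential, we find that each entry $d_i$ of $\pm(\Gamma_i-\E_i\Gamma_i)$ satisfies
\begin{equation}\label{eq:mgf}
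\E_ie^{\lambda d_i}\le\exp\{2\lambda^2\rho^2\tr(W_iH_iW_i^\top)\},\qquad0<\lambda\le1/(2\rho^2).
\end{equation}

\emph{Blocks.}
Let $v_0=0$, $a_k=\bar v_k^{1/3}\ge b$ and $v_{k+1}=v_k+a_k^2$.
Since $v_k\ge k$, we have $\sum_k\bar v_k^{-2}\le C/m$.
Since $\bar v_{j+1}\le2\bar v_j$, comparison with $\int\bar v^{-1/3}dv$ gives $\sum_{j<k}a_j\le Ca_k^2$.
Let $\sigma_k=\inf\{t\ge0:u_t\ge v_k\}$, which may be infinite.
If it is finite, then $v_k\le u_{\sigma_k}<v_k+b$.
Write $\Xi_k(s)=\langle M\rangle_s-\langle M\rangle_{\sigma_k}$.

By \eqref{eq:var}, the sum of $\tr(W_iH_iW_i^\top)$ over $\sigma_k<i\le\sigma_{k+1}$ is at most $3qa_k^2$.
Apply \eqref{eq:ville} and \eqref{eq:mgf} to these indices, with $\lambda=1/a_k$ and $x=2\log\bar v_k$, and use \eqref{eq:var} once more.
We obtain an event $\Omega_0\in\cH_\infty$ of probability at least $1-C/m$ on which
\[
\|\Xi_k(t)-(u_t-u_{\sigma_k})I\|\le Ca_k\log\bar v_k
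\]
for all $k$ and all finite integers $t\in[\sigma_k,\sigma_{k+1}]$.
Put $\epsilon_k=C_1a_k\log\bar v_k$ with $C_1$ large, and increase $m_0$ so that $\epsilon_k\le a_k^2$.
On $\Omega_0$, we then have $\Xi_k(s)\preceq(a_k^2+\epsilon_k/2)I$ throughout block $k$.
If $\sigma_{k+1}<\infty$, we also have $\Xi_k(\sigma_{k+1})\succeq(a_k^2-\epsilon_k)I$.

\emph{Gaussian increments.}
Let $\sigma_k'$ be the smaller of $\sigma_{k+1}$ and the first time at which $\|\Xi_k\|$ reaches $a_k^2+\epsilon_k$.
With new independent standard normal vectors $\zeta_k'$, define
\[
P_k=(a_k^2+\epsilon_k)I-\Xi_k(\sigma_k')\succeq0,\qquad G_k=M(\sigma_k')-M(\sigma_k)+P_k^{1/2}\zeta_k' .
\]
If $\sigma_k=\infty$, the increments of $M$ and $\langle M\rangle$ are taken to be zero.
If only $\sigma_k'=\infty$, they exist as limits because the quadratic variation is bounded.
For the same reason, the exponential martingale of each linear functional of the stopped increment is uniformly integrable.
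Integrating out $\zeta_k'$ first, we obtain for every $a\in\mathbb{R}^q$
\[
\E\big[e^{a^\top G_k}\mid\cH_{\sigma_k},\zeta_0',\ldots,\zeta_{k-1}'\big]=\exp\{(a_k^2+\epsilon_k)\|a\|^2/2\}.
\]
Thus the $G_k$ are independent, with $G_k\sim N(0,(a_k^2+\epsilon_k)I)$.
Set $B_m(v_{k+1})-B_m(v_k)=a_k(a_k^2+\epsilon_k)^{-1/2}G_k$, and interpolate with independent Brownian bridges.
This defines a standard Brownian motion.

\emph{Error bound.}
On $\Omega_0$, we have $\sigma_j'=\sigma_{j+1}$ for all $j$, and $P_j\preceq2\epsilon_jI$ for every completed block.
So on $\Omega_0\cap\{\sigma_k<\infty\}$,
\[
M(\sigma_k)-B_m(v_k)=\sum_{j<k}\big\{1-a_j(a_j^2+\epsilon_j)^{-1/2}\big\}G_j-\sum_{j<k}P_j^{1/2}\zeta_j' .
\]
The first sum is centered Gaussian, and the second is centered Gaussian given $\cH_\infty$.
On this event both covariances have norm at most $2\sum_{j<k}\epsilon_j\le Ca_k^2\log\bar v_k$.
Both sums are therefore at most $Cg(v_k)$, outside an event of probability $C\bar v_k^{-2}$.

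The quadratic variations of $M$ on $[\sigma_k,\sigma_k']$ and of $B_m$ on $[v_k,v_{k+1}]$ are at most $2a_k^2I$.
By the exponential inequality for continuous martingales, their oscillations on these intervals obey the same bound.
If $\sigma_k\le t<\sigma_{k+1}$, then $v_k\le u_t<v_{k+1}$, so a union bound over $k$ proves the first claim.
The second follows because $v$ and $v'$ lie in the same or adjacent blocks.
The third fails with probability at most $Ce^{-cm}$.
\end{proof}

\subsection{The mixture pilot}

Let $\theta_t$ be the coefficient inside $\mu$ at time $t$, and put $\varepsilon_t=|Z_t^\top(\tilde\theta_t-\theta_t)|$.
Let $\beta_t=0$ in model \eqref{eq:logit} and $\beta_t=\|\delta\|^2\one\{t\ge\kappa\}$ in model \eqref{eq:risk}.

\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{as:binary}, with probability at least $1-2/m$, for all $t$,
\[
\cE_t+\sum_{i\le t}\iota_i\varepsilon_i^2\le C\Big(\log\bar u_t+\sum_{i\le t}\beta_i\Big).
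\]
\end{lemma}

\begin{proof}
Let $\pi_i=\Pr(Y_i=1\mid\cG_i)$ and $\mu_i=\mu(Z_i^\top\theta_i)$.
Then $(\pi_i-\mu_i)^2\le C\beta_i$, and $\mu_i$ and $\tilde\mu_i$ are bounded away from $0$ and $1$.
Hence $\varepsilon_i^2\le C(\mu_i-\tilde\mu_i)^2\le C(\eta_i^2+\beta_i)$.
If $\dot\pi_i$ is the gradient of the model probability at $\tilde\gamma_i$, then
\[
r_i=\frac{J_i^{-1/2}\dot\pi_i}{\tilde\mu_i(1-\tilde\mu_i)}\big\{\pi_i-\tilde\mu_i-\dot\pi_i^\top(\gamma_i-\tilde\gamma_i)\big\}.
\]
The term in braces is the Taylor remainder of $\mu$, which is $O(\varepsilon_i^2)$, plus the effect of clipping in \eqref{eq:risk}.
Clipping occurs only if $|Z_i^\top\delta|\ge c$ and changes the probability by at most $|Z_i^\top\delta|$, so its effect is $O(\beta_i)$.
It therefore suffices to bound $\sum_{i\le t}\iota_i\eta_i^2$.

Let $f_i$, $\tilde f_i$ and $f_i^\circ$ be the Bernoulli mass functions with means $\pi_i$, $\tilde\mu_i$ and $\mu_i$.
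We have $\E_i(\tilde f_i/f_i)^{1/2}(Y_i)\le e^{-\eta_i^2/2}$ and $\E_i(f_i/f_i^\circ)(Y_i)\le e^{C\beta_i}$.
Two applications of Ville's inequality show that, with probability at least $1-2/m$, for all $t$,
\[
\sum_{i\le t}\iota_i\eta_i^2\le\sum_{i\le t}\iota_i\log\frac{f_i^\circ(Y_i)}{\tilde f_i(Y_i)}+C\sum_{i\le t}\beta_i+3\log m .
\]

Let $n_t=\sum_{i\le t}\iota_i$.
The product of $\tilde f_i(Y_i)$ over the retained observations is their marginal likelihood under the working model.
The true coefficients on these observations correspond to a change index $k\le n_t+1$ and two points $\vartheta,\vartheta'\in\Theta$.
Restrict the prior to this $k$ and to the sets $(1-a)\vartheta+a\Theta$ and $(1-a)\vartheta'+a\Theta$, where $a=1/(n_t+1)$.
This region has prior mass at least $(n_t+2)^{-2p-2}$, and on it the log-likelihood differs from its value at $(\vartheta,\vartheta')$ by at most $2\rho^2$.
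The first sum on the right is thus at most $(2p+2)\log(n_t+2)+2\rho^2$.

Finally, a retained observation with $i>m^2$ has $\tr(W_iH_iW_i^\top)\ge\frac49\tr(R_{i-1}H_iR_{i-1}^\top)\ge\frac49b^{-2}$.
By \eqref{eq:var}, $n_t\le m^2+3qb^2(u_t+b)$, so $\log(n_t+2)\le C\log\bar u_t$.
\end{proof}

\subsection{The Gaussian approximation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:swap} and \ref{lem:couple}, and set $B(\nu)=m^{-1/2}B_m(m\nu)$.
Write
\[
L(v)=J(v/m)^{1/2},\qquad L_i=L(u_{i-1}),\qquad x(v)=\sqrt m\,U(v/m),\qquad X_t=\sum_{i\le t}(\xi_i-c_iJ_i\gamma_0).
\]
The function $L$ is bounded and has total variation at most $C$.
By \eqref{eq:mean} and the definition of $r_i$,
\begin{equation}\label{eq:decomp}
\xi_i=c_iJ_i\gamma_i+bL_i(R_{i-1}-R_i)L_i\gamma_i+L_iW_ir_i+L_i\Delta_i+L_i(M_i-M_{i-1}).
\end{equation}
We sum each of the five terms over $i\le t$.

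\emph{Remainder terms.}
The sequences $L_i$ and $\gamma_i$ have bounded variation, and $\|R_i\|\le1$.
Summation by parts bounds the sum of the second terms by $Cb$.
The third terms sum to at most $C\cE_t$.
By summation by parts and Lemma~\ref{lem:swap}, the fourth terms sum to at most $C\{g(u_t)+\cE_t\}$.

\emph{Leading terms.}
Since $c_i\le b$ and $J$ has bounded variation, $\sum_{i\le t}c_iJ_i(\gamma_i-\gamma_0)$ is within $Cb$ of the drift part of $x(u_t)$.
In the fifth terms, summation by parts and Lemma~\ref{lem:couple} let us replace $M_i$ by $B_m(u_i)$ at a cost of $Cg(u_t)$.
Pathwise integration by parts gives
\[
\int_{u_{i-1}}^{u_i}L\,dB_m-L_i\{B_m(u_i)-B_m(u_{i-1})\}=\int_{(u_{i-1},u_i]}dL(v)\,\{B_m(u_i)-B_m(v)\},
\]
and these differences also sum to at most $Cg(u_t)$.
Integration by parts further shows that $\|x(v)\|\le C\bar v$, and that $\|x(v)-x(u_t)\|\le Cg(u_t)$ for $v\in[u_t,u_t+b]$.
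Altogether,
\begin{equation}\label{eq:X}
\|X_t-x(v)\|\le C\{g(u_t)+\cE_t\}\qquad\text{for all }t\text{ and all }v\in[u_t,u_t+b].
\end{equation}

\emph{The estimator.}
Let $\Lambda_t=\sum_{i\le t}c_iD_\theta^\top J_iD_\theta$, so that $\hat\theta_t-\theta_0=\Lambda_t^{-1}D_\theta^\top X_t$.
For $v\ge m$, put $y(v)=\{m\Lambda(v/m)\}^{-1}D_\theta^\top x(v)$, which has norm at most $C$.
Let $t_0<i\le t$ and $v\in[u_{i-1},u_i]$.
The matrices $\Lambda_{i-1}$ and $m\Lambda(v/m)$ differ by at most $Cb$, and their inverses have norm at most $C/v$.
By \eqref{eq:X},
\[
\|\hat\theta_{i-1}-\theta_0-y(v)\|\le C\{g(v)+\cE_t\}/v .
\]
Now compare
\begin{align*}
\psi_m(t',t)&=D_\delta^\top\Big\{X_t-X_{t'-1}-\sum_{i=t'}^t\int_{u_{i-1}}^{u_i}J_iD_\theta(\hat\theta_{i-1}-\theta_0)\,dv\Big\},\\
\sqrt m\,\Phi\Big(\frac{u_{t'-1}}m,\frac{u_t}m\Big)&=D_\delta^\top\Big\{x(u_t)-x(u_{t'-1})-\int_{u_{t'-1}}^{u_t}J(v/m)D_\theta\,y(v)\,dv\Big\}.
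\end{align*}
Replacing $J(v/m)$ by $J_i$ on each interval in the last integral costs at most $Cb$.
Since $\int_m^ug(v)v^{-1}dv\le3g(u)$, the two expressions differ by at most $C\{g(u_t)+\cE_t\log(eu_t/m)\}$.
This proves (a).
Part (b) follows from Lemma~\ref{lem:pilot}, because $\log^2u\le Cg(u)$ for $u\ge m$.

\emph{The null law.}
Under the null, $U$ is a centered Gaussian process with independent increments and covariance $\int_0^\nu J$.
For $1\le\nu\le\nu''$,
\[
\E[\Phi(1,\nu)U_\theta(\nu'')^\top]=-\int_1^\nu V(v)\,dv+\int_1^\nu V(v)\Lambda^{-1}(v)\Lambda(v)\,dv=0 .
\]
The variable $\Phi(1,\nu)$ is also independent of the increments of $U_\delta$ after $\nu$.
Hence the continuous centered Gaussian process $\Phi(1,\cdot)$ has independent increments, and its covariance equals its quadratic variation.
It differs from $U_\delta$ by a continuous process of finite variation, so this quadratic variation is $\int_1^\nu D_\delta^\top JD_\delta$.
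\end{proof}

\subsection{Level and power}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Let $\Phi_0$ and $S_0$ be \eqref{eq:Phi} and \eqref{eq:S} with the drift removed, and let $F$ be the distribution function of $S_0$.
When $K=\infty$, the law of the iterated logarithm gives $\Phi_0(1,\nu)/w(\nu)\to0$ almost surely.
So for any $K$, $S_0$ is a continuous seminorm of a centered Gaussian element of a separable Banach space.
The support of such an element contains zero, so $F(x)>0$ for all $x>0$; clearly $F(0)=0$.
Gaussian measures are log-concave \citep{Borell74}, so $\log F$ is concave on $(0,\infty)$.
Hence $F$ is continuous, $F(h_\alpha)=1-\alpha$, and $F$ has Lipschitz constant at most $(4/h_\alpha)\log\{1/F(h_\alpha/2)\}$ on $[3h_\alpha/4,\infty)$.

These bounds are uniform in $J$.
Indeed $cI\preceq D_\delta^\top JD_\delta\preceq CI$, so Anderson's inequality gives $F_1(cx)\le F(x)\le F_1(Cx)$, where $F_1$ is the corresponding function for a standard Brownian motion.

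(a) Put $e_m=m^{-1/6}\log m$.
Since $w(\nu)\ge c\sqrt\nu$ on $[1,K)$, we have $g(m\nu)/\{\sqrt m\,w(\nu)\}\le Ce_m$ there.
At clock times $u_t$ with $t<\kappa$, the processes $\Phi$ and $\Phi_0$ agree.
On the event of Theorem~\ref{thm:main}(b), an alarm before $\kappa$ therefore implies $S_0>h_\alpha-Ce_m$.
The Lipschitz bound gives the first claim.

For the second claim, Gaussian tail bounds show that, with probability at least $1-C/m$,
\[
\sqrt m\,\|\Phi_0(v/m,v'/m)\|\le g(v)\qquad\text{whenever }m\le v\le v'\le v+b .
\]
Suppose $u_\infty\ge Km$, and take $m\le v'\le v<Km$.
Move each endpoint down to the nearest $u_t$ with $t\ge t_0$, or up to $u_{t_0}$ if it lies below $u_{t_0}$.
Each endpoint moves by at most $b$.
Either the new endpoints coincide, or the value of $w$ at the right endpoint has not increased.
Hence, on these events and for large $m$, $S_0>h_\alpha+Ce_m$ implies an alarm.
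The Lipschitz bound again completes the proof.

(b) Up to clock time $Km$, the right side of \eqref{eq:main} divided by $\sqrt m$ is $o(1)$ in model \eqref{eq:logit} and $o(1)+O_p(\sqrt m\|\delta\|^2)$ in model \eqref{eq:risk}.
If $\sqrt m\,\delta\to\delta_1$, the drift of $\Phi$ converges uniformly in probability to the deterministic drift given by $(\delta_1,\nu_0)$.
As in (a), the maximum of the normalized chart then converges in law to the corresponding $S$.
By the Cameron--Martin theorem, this law is absolutely continuous with respect to that of $S_0$, so it has no atom at $h_\alpha$.

If $\sqrt m\|\delta\|\to\infty$, fix a small $a>0$ with $\nu_0+a<K$.
The drift of $\Phi(\nu_*,\nu_*+a)$ is
\[
\sqrt m\Big\{\int_{\nu_*}^{\nu_*+a}D_\delta^\top J(v)D_\delta\,dv\;\delta+O(a^2\|\delta\|)\Big\},
\]
which has norm at least $ca\sqrt m\|\delta\|$.
This dominates $\Phi_0$, the normalized control limit and the approximation error.
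Take $t'=\kappa$ and let $t$ be the first index with $u_t\ge m(\nu_*+a)$.
An alarm occurs by time $t$ with probability tending to one.
\end{proof}

\subsection{Equivalence with the plug-in statistic}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Constants may now depend on $K$, $J$ and the smoothness bounds.
For large $m$, all observations up to $Km$ are retained, and $u_t\le Cm$ for $t\le Km$ by \eqref{eq:clock}.
Let $\varepsilon_i$ be as in Lemma~\ref{lem:pilot} under Assumption~\ref{as:binary}, and $\varepsilon_i=\|\tilde\gamma_i-\gamma_0\|$ in the smooth case.
In either case $\cE_{\lfloor Km\rfloor}+\sum_{i\le Km}\varepsilon_i^2=o_p(\sqrt m)$.
The score and the information at $(Z_i,\tilde\gamma_i)$ differ from those at $(Z_i,\gamma_0)$ by at most $C\varepsilon_i$.

\emph{The clock.}
Put $\bar H_i=J_i^{-1/2}J(i/m)J_i^{-1/2}$ and $d_i=\|J(i/m)-J_i\|$.
The eigenvalues of $\bar H_i$ lie in $[\rho^{-2},\rho^2]$ and are within $\rho d_i$ of one.
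The sequence $J_i^{-1/2}$ has bounded variation, so holding it fixed within each window costs $O(n)$ in total.
Assumption~\ref{as:profile} thus gives
\begin{equation}\label{eq:Hbar}
\sum_A\Big\|\sum_{i\in A}(H_i-\bar H_i)\Big\|=o_p(m).
\end{equation}
Apply the lower bound in \eqref{eq:clock} window by window, and the upper bound to the whole interval.
Since $n=o(b)$, we obtain, uniformly in $t'\le t\le Km$,
\begin{equation}\label{eq:ode}
\sum_{t'<i\le t}\lambda_{\min}(\bar H_i)-o_p(m)\le u_t-u_{t'}\le\sum_{t'<i\le t}\lambda_{\max}(\bar H_i)+o_p(m).
\end{equation}

We proceed by induction over the pieces $[\nu_1,\nu_2)$ on which $J$ is Lipschitz.
Suppose $u_t-t=o_p(m)$ at $t=\lfloor m\nu_1\rfloor$, and fix a small $a>0$.
The following statements hold with probability tending to one.
By \eqref{eq:ode}, at $t=\lceil m(\nu_1+a)\rceil$ we have $u_t\ge m\nu_1$ and $|u_t-t|\le Cam$.
From then on, as long as $i/m$ and $u_{i-1}/m$ are both below $\nu_2$, we have $d_i\le C\{1+|u_{i-1}-(i-1)|\}/m$.
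Gronwall's inequality and \eqref{eq:ode} give $|u_i-i|\le Cam$ on this stretch.
When the stretch ends, at most $Cam$ indices of the piece remain.
As $a$ is arbitrary, we conclude that
\begin{equation}\label{eq:sync}
\max_{t\le Km}|u_t-t|+\sum_{i\le Km}d_i=o_p(m).
\end{equation}

\emph{The scores.}
Let $X_t^0=\sum_{i\le t}\dot\ell_i$ and $s_i^0=L_i^{-1}\dot\ell_i$.
By \eqref{eq:decomp}, $X_t-X_t^0$ is $O(b+\cE_t)$ plus a martingale with increments
\[
L_i\big[W_i\{s_i(Y_i)-\E_is_i(Y_i)-s_i^0\}+(W_i-I)s_i^0+N_i^{1/2}\zeta_i\big].
\]
Their conditional second moments are at most
\[
C\big[\varepsilon_i^2+\varepsilon_i+\tr\{(W_i-I)H_i(W_i-I)^\top+N_i\}\big].
\]
By \eqref{eq:waste}, \eqref{eq:Hbar} and \eqref{eq:sync}, these sum to $o_p(m)$.
Lenglart's inequality gives $\max_{t\le Km}\|X_t-X_t^0\|=o_p(\sqrt m)$.

\emph{The estimator.}
The martingale $X^0$ has bounded increments, so $\nu\mapsto m^{-1/2}X^0_{\lfloor m\nu\rfloor}$ is bounded in probability and asymptotically equicontinuous on $[0,K+1]$.
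With \eqref{eq:sync}, this gives
\[
\hat\theta_{i-1}-\theta_0=m^{-1}\Lambda^{-1}(v/m)D_\theta^\top X^0_{\lfloor v\rfloor}+o_p(m^{-1/2})
\]
uniformly over $t_0<i\le Km$ and $v\in[u_{i-1},u_i]$.
Therefore, uniformly in $t'$ and $t$,
\[
\psi_m(t',t)=D_\delta^\top(X_t^0-X_{t'-1}^0)+\frac1m\int_{u_{t'-1}}^{u_t}V(v/m)\Lambda^{-1}(v/m)D_\theta^\top X^0_{\lfloor v\rfloor}\,dv+o_p(\sqrt m).
\]
The integrand is $O_p(\sqrt m)$, so by \eqref{eq:sync} the limits of integration may be changed to $t'-1$ and $t$.
Since $V$ has bounded variation and $\Lambda^{-1}$ is Lipschitz on $[1,K+1]$, the result is \eqref{eq:phi} up to $o_p(\sqrt m)$.
\end{proof}

\end{document}
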